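# Smooth Streaming over Unknown Fading Channels: Exact Optimality and Tight Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station streams to $n$ users over $m$ channels and pays a concave cost for each user's frequency of buffering pauses. The frame rates are unknown points of a known finite grid, and consumption is visible only while a buffer holds a frame. For i.i.d. consumption, Bhimaraju, Zacharias and Chatterjee bounded the excess number of pauses over $T$ epochs by $O(T^{2/3}\log T)$ without fading, and by a term linear in $T$ with fading.

For finitely many channel rates, i.i.d. over time with an unknown law, we obtain regret $O(\sqrt T)$ against the exact optimum, still with $O(\log T)$ bits of scheduled feedback. The same policy is asymptotically optimal for every stationary ergodic consumption process. For i.i.d. consumption with frame rates below one, order $\sqrt T$ is unavoidable at a degenerate optimum. For i.i.d. consumption and a nondegenerate optimum, an expected $O(T^{1-2\beta})$ feedback bits per doubling of time give regret $O(T^\beta)$ for $0<\beta\le1/2$. If the horizon is also known, an expected $O(\log T)$ bits give regret $O(\log T)$. We prove matching lower bounds on explicit classes of instances. Constants depend on the instance, and exact planning takes time exponential in $n$.

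## I. Introduction

When a cell cannot carry all of its video streams, the base station (BS) must decide whose playback will pause. It usually has to decide without knowing the frame rates, and with few reports from the media players.

Bhimaraju, Zacharias and Chatterjee [1] modeled this as the minimization of a concave cost of pause frequencies. Their policy *i*FESTIVAL learns the frame rates $p_i$ from $O(\log T)$ bits per user. Let $\psi_i(T)$ count the pauses of user $i$, and let $\alpha^\circ$ be the optimal service rates without fading. For i.i.d. consumption, their main learning guarantee [1, Thm. 4] is

$$
\mathbf E\psi_i(T)\le
\begin{cases}
(p_i-\alpha_i^\circ)T+O(T^{2/3}\log T)&\text{without fading},\\
(p_i-\alpha_i^\circ+\theta^{-m})T+O(\log T)&\text{with fading and }n=\Theta(m).
\end{cases}
$$

Here $\theta=2/(1+\sqrt{1-\bar h})$, and $\bar h$ is a lower bound on the probability of the top channel rate. The second bound does not give convergence to the optimal cost for any fixed $m$.

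With the same order of feedback, we prove in Theorem 2 that

$$\mathbf E\psi_i(T)\le(p_i-\alpha_i^*)T+O(\sqrt T)$$

for every fixed $n$ and $m$. The vector $\alpha^*$ is exactly optimal for the actual fading law, which the BS does not know.

### A. Related literature

We know of no later improvement of [1, Thm. 4]. The follow-up [2] treats long-run concave shortfall costs when the mean demands, or priors on them, are given. Hsieh and Hou [3] study stalls under fading in heavy traffic, where square-root scaling also appears. Queueing bandits [4] concern learning service rates and measure queue length.

Our work goes beyond [1] in the following ways.

- **Fading.** We reach the exact optimum and use all channel rates. A polynomial-time variant replaces $\theta^{-m}$ by $\sqrt m(1-\bar h)^m$ in the setting of [1].
- **Dependent consumption.** The authors of [1] note that their regret analysis does not seem to extend to general consumption processes. We obtain sublinear regret for all stationary ergodic ones, and a rate when their fluctuations obey a power law.
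- **Lower bounds.** For i.i.d. consumption, we identify three separate sources of regret: a degenerate optimum, scarce feedback and exploration.

Several of our tools are borrowed. The probes follow [1]. Our first allocation rule is MaxWeight [5], analyzed in the manner of Blackwell [6]. Steering a buffer toward a safety level comes from Neely [7] and Huang and Neely [8], and our drift argument is a variant of Hajek's [9]. The one-bit reports are the sign-of-innovation code studied by Guo and Kostina [10].

The contrast between degenerate and nondegenerate optima is familiar in revenue management and matching [11], [12]. The benefit of acting more often near a known horizon appears in [13]. Our exploration lower bound uses the change of measure of Lai and Robbins [14].

Sec. II gives the model and the benchmark. Sec. III describes two allocation rules, and Sec. IV builds the learning policy from them. Lower bounds are in Sec. V and the conclusion is in Sec. VI. The appendices contain the proofs.

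## II. System Model and Objective

We use the model of [1], measuring data in frames. In epoch $t$ the BS sees $H(t)=(h_{ij}(t))$ and gives each channel to at most one user. Channel $j$ delivers $h_{ij}(t)/b$ frames to user $i$. Let $S_i(t)$ be the total delivered to user $i$, and let $c=m/b$.

The player asks for $F_i(t)\in\{0,1\}$ frames. Its buffer starts at $X_i(0)=0$ and follows

$$X_i(t)=X_i(t-1)+S_i(t)-F_i(t)\,\mathbf 1\{X_i(t-1)+S_i(t)\ge1\}.$$

A request that is not met is a *pause*. Let $\bar S_i(t)$, $N_i(t)$ and $\psi_i(t)$ be the cumulative service, requests and pauses. The buffer holds less than one frame at the last pause, so

$$X=\bar S-N+\psi,\qquad \psi_i(T)\le1+\max_{0\le t\le T}\big(N_i(t)-\bar S_i(t)\big).\tag{1}$$

A user sees its deliveries and its buffer. Thus it learns $F_i(t)$ only when $X_i(t-1)+S_i(t)\ge1$. The BS sees the channels and the messages that users send at the ends of epochs. As in [1], only feedback from the users is counted.

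### A. Assumptions

**A1:** The cost $V_i:[0,1]\to\mathbb R_+$ of user $i$'s pause frequency is known, nondecreasing, concave and $G$-Lipschitz.

**A2:** The matrices $H(t)$ are i.i.d. and independent of consumption, with entries in a known finite subset of $[0,1]$. Their law is unknown, and $q_i=\mathbf P(\sum_jh_{ij}\ge b)>0$ for each $i$.

**A3:** Each $F_i$ is stationary and ergodic, with unknown mean $p_i\in\{1/Z,2/Z,\dots,1\}$. The integer $Z$ is known.

The condition $q_i>0$ holds in [1] whenever $m\ge b$, which the probes of *i*FESTIVAL also require. It implies $c\ge1$. We call consumption *memoryless* if all the variables $F_i(t)$ are independent. Its fluctuations are measured by

$$\omega(\ell)=\max_i\Big(\mathbf E\max_{t\le\ell}|N_i(t)-p_it|^2\Big)^{1/2}.$$

Norms are Euclidean, and $\nu=\sqrt n+c$. The symbols $C$ and $\delta$ denote positive constants that may change from line to line. They depend on the instance but not on time.

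### B. The exact benchmark

For $w\in\mathbb R_+^n$, the largest possible value of $w\cdot S$ in channel state $H$, and its mean, are

$$\sigma_H(w)=\frac1b\sum_j\max_iw_ih_{ij},\qquad \sigma(w)=\mathbf E\sigma_H(w).$$

Cut $\mathbb R_+^n$ by the hyperplanes $rw_i=r'w_{i'}$, where $i\ne i'$ and $r,r'$ are positive channel rates. Every $\sigma_H$ is linear on each resulting cone. Let $\mathcal W$ be the finite set of unit vectors along the extreme rays of these cones. This set is known to the BS. Define

$$\mathcal C=\{x\in\mathbb R^n:w\cdot x\le\sigma(w)\ \ \forall w\in\mathcal W\},\qquad \mathcal P=\{x\in\mathcal C:x\le p\}.$$

By linearity on each cone, points of $\mathcal C$ satisfy $w\cdot x\le\sigma(w)$ for every $w\ge0$. Our benchmark is

$$V^*=\min_{x\in\mathcal P,\ x\ge0}\ \sum_iV_i(p_i-x_i).\tag{2}$$

The benchmark $\bar V$ of [1] minimizes the same cost over $0\le x\le p$ with $\sum_ix_i\le c$. Its minimizer $\alpha^\circ$ is computed by the routine CONCMIN of [1].

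**Theorem 1.** *Assume A1–A3.*

*(a) All vertices of $\mathcal P$ are nonnegative, and one of them attains (2). Under every policy, $\liminf_T\sum_iV_i(\psi_i(T)/T)\ge V^*$ almost surely.*

*(b) Suppose that on each channel the users' rates are independent, with $\mathbf P(h_{ij}=1)\ge\bar h$. Put $\epsilon=(1-\bar h)^c$. Then $(1-\epsilon)\alpha^\circ\in\mathcal C$ and $\bar V\le V^*\le\bar V+Gc\epsilon$.*

A *basis* is a set of $n$ linearly independent constraints of $\mathcal P$. Its *solution* satisfies them with equality. Fix an order on the bases, and let $\alpha^*$ be the solution of the first basis that is feasible and optimal. Define the regret by

$$\rho_i(T)=\mathbf E\psi_i(T)-(p_i-\alpha_i^*)T,\qquad R(T)=\max_i\rho_i(T).$$

Jensen's inequality and A1 convert a regret bound into a cost bound:

$$\sum_i\mathbf EV_i\big(\psi_i(T)/T\big)-V^*\le nG\,R(T)^+/T.\tag{3}$$

The regret will depend on the tight constraints at $\alpha^*$. Put

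$$I=\{w\in\mathcal W:w\cdot\alpha^*=\sigma(w)\},\qquad L=\operatorname{span}I,\qquad A=\{i:\alpha_i^*=p_i\}.$$

Write $\mathbb R^A$ for the vectors that vanish outside $A$. Since $\alpha^*$ is a vertex, $L+\mathbb R^A=\mathbb R^n$. We call $\alpha^*$ *regular* (nondegenerate) if $L\cap\mathbb R^A=\{0\}$, and *critical* (degenerate) otherwise. Let $A_0$ be the set of $i\in A$ with $w_i>0$ for some $w\in I$. These are the fully served users that draw on exhausted capacity.

**Remark 1.** Without fading, an optimum with one partly served user is regular. An optimum with $\sum_{i\in A}p_i=c$ is critical. For independent ON/OFF channels with ON probability $h_i$ for user $i$, every vertex is regular for almost every $(h_1,\dots,h_n)$.

## III. Known $\{p_i\}$: Two Allocation Rules

Both rules assign each channel separately and take $O(mn)$ operations per epoch.

### A. Following target rates

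Given $x\in[0,1]^n$, the rule DEFICIT$(x)$ starts from $D(0)=0$. It chooses $S(t)$ to maximize $D(t-1)^+\cdot S(t)$ and sets $D(t)=D(t-1)+x-S(t)$.

**Lemma 1.** *Under A2, for every $\ell\ge1$,*

$$\mathbf E\max_{t\le\ell}\|D(t)^+\|\le\ell\operatorname{dist}(x,\mathcal C)+4\nu\sqrt\ell.$$

### B. Steering buffers without wasting capacity

Suppose $\alpha^*$ is regular. Let $\Pi$ be the projection onto $\mathbb R^A$ along $L$, and let $\bar w=\sum_{w\in I}w$. Let $K$ be the least integer $K\ge Z$ such that

$$K\big(\sigma(w)-w\cdot\alpha^*\big)\ge\|\Pi\|\qquad\text{for all }w\in\mathcal W\setminus I.\tag{4}$$

For $d\in\mathbb R^A$, the rule STEER$(d)$ gives channel $j$ to a user with the lexicographically largest pair $(\bar w_ih_{ij},d_ih_{ij})$. The channel stays idle if that pair is below $(0,0)$.

**Lemma 2.** *Assume A2, A3 and that $\alpha^*$ is regular. Under STEER$(d)$, we have $w\cdot S=\sigma_H(w)$ almost surely for every $w\in I$. Moreover, $\mathbf E[d\cdot S]\ge d\cdot p+\|d\|/K$.*

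Thus the buffers in $A$ can be pushed in any direction while every exhausted resource stays fully used.

## IV. Unknown $\{p_i\}$

Phase $k\ge0$ consists of the epochs $2^k,\dots,2^{k+1}-1$. Algorithm 1 has a *scheduled* mode and a *tracking* mode. Below, $[\cdot]$ clips each coordinate to $[0,1]$.

> **Algorithm 1: Plan, Probe, Serve**
>
> Start with $\hat p_i=1$ for all $i$. Put $r_k=\lceil2^{k/2}\rceil$ in scheduled mode and $r_k=4Z^2$ in tracking mode. In phase $k$:
>
> 1. **Plan.** Put $\eta=2^{-k/4}$. In the constraints of $\mathcal P$, replace $p$ by $\hat p$ and $\sigma(w)$ by its empirical mean $\hat\sigma(w)$ over earlier epochs (zero if $k=0$). Keep the bases whose solutions $x$ violate no constraint by more than $\eta$. Among these, take the first whose cost $\sum_iV_i([\hat p_i-x_i])$ is within $\eta$ of the smallest. Put $\hat\alpha=[x]$. Let $\hat I$ and $\hat A$ index the constraints with slack at most $\eta$ at $x$. If this pair is regular, compute $\hat K$ from (4), using $\hat I$, $\hat A$ and the estimated slacks plus $\eta$.
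> 2. **Probe.** For $i=1,\dots,n$ in turn, give all channels to user $i$ until $r_k$ epochs with $S_i(t)\ge1$ have occurred. The user records $F_i(t)$ in those epochs. Stop if the phase ends.
> 3. **Serve.** For the rest of the phase, run a fresh copy of DEFICIT$(\hat\alpha)$. In tracking mode, if $(\hat I,\hat A)$ is regular, use rule (6) below instead.
> 4. **Report.** At the end of the phase, each user sends the mean of all its records, rounded to the nearest point of $\{1/Z,\dots,1\}$. This becomes $\hat p_i$. A user without records sends 1.

The cost is concave, so switching between two optimal vertices can be strictly suboptimal. The tolerance and the fixed order in Step 1 make the plan settle on one vertex, even when there are ties.

### A. Scheduled feedback

In scheduled mode, a user sends only $\lceil\log_2Z\rceil$ bits per phase, at times fixed in advance. The following is our main result.

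**Theorem 2.** *Under A1–A3, Algorithm 1 in scheduled mode has $R(T)=o(T)$. If $\omega(\ell)=O(\ell^\gamma)$ for some $\gamma\in[1/2,1)$, then for all $i$ and $T$,*

$$\mathbf E\psi_i(T)\le(p_i-\alpha_i^*)T+CT^\gamma.$$

*The algorithm does not use $T$, $\gamma$, $p$ or the channel law.*

The value $\gamma=1/2$ covers i.i.d. consumption and functions of stationary irreducible finite Markov chains. Larger values allow long-range dependence. For $\gamma=1/2$, inequality (3) gives excess cost $O(T^{-1/2})$. The corresponding bounds in [1, Prop. 1] are $O(T^{-1/3}\log T)$ without fading and a nonvanishing term with fading.

The proof adds up three losses in each phase: probing, an inaccurate plan and the deficit of Lemma 1. In phase $k$, each is $O(2^{k\gamma})$ in expectation.

Step 1 enumerates exponentially many bases, although it runs only $O(\log T)$ times. It can be avoided in the setting of [1].

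**Corollary 1.** *Assume A1–A3, $\omega(\ell)=O(\ell^\gamma)$ with $\gamma\in[1/2,1)$, and the channel conditions of Theorem 1(b). Assume also that the costs satisfy the conditions of [1], under which CONCMIN finds $\alpha^\circ$ in polynomial time [1, Thm. 2]. Replace Step 1 by $\hat\alpha=[\mathrm{CONCMIN}(\hat p)]$. The scheduled mode then runs in polynomial time, and*

$$\mathbf E\psi_i(T)\le\big(p_i-\alpha_i^\circ+\sqrt c\,(1-\bar h)^c\big)T+CT^\gamma.$$

For $b=1$, the case presented in [1], the added slope is $\sqrt m(1-\bar h)^m$. It is zero without fading and exponentially smaller than $\theta^{-m}$ for $0<\bar h<1$.

### B. Triggered feedback

The tracking mode is tuned by a *profile*. This is a deterministic sequence with

$$g(0)=2,\qquad g(t)\ge2,\qquad |g(t)^2-g(t-1)^2|\le1.$$

The BS and user $i$ keep a common estimate of the buffer, starting from $\hat X_i(0)=0$. In each epoch they form the prediction $\hat X_i^-(t)=(\hat X_i(t-1)+S_i(t)-\hat p_i)^+$. If $|X_i(t)-\hat X_i^-(t)|\ge g(t)$, the user sends the sign $s$ of this difference. Otherwise it stays silent and $s=0$. Both then set

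$$\hat X_i(t)=\hat X_i^-(t)+s\,g(t).\tag{5}$$

In a serving epoch $t+1$ with a regular plan, the BS uses

$$\mathrm{STEER}(d),\qquad d_i=32\nu^2\hat K\,g(t)-\hat X_i(t)\quad(i\in\hat A),\tag{6}$$

with $\hat I$ and $\hat A$ in place of $I$ and $A$.

**Theorem 3.** *Assume A1–A3 and memoryless consumption. In tracking mode the following hold for $T\ge2$, with $C$ independent of the profile.*

*(a) In any interval of epochs, the expected number of signs sent by a user is at most $C+2\sum_tg(t)^{-2}$, summed over that interval.*

*(b) If $\alpha^*$ is critical, then $R(T)\le C\sqrt T$.*

*(c) If $\alpha^*$ is regular, then*

$$R(T)\le C\Big(g(T)+\ln T+\sum_{t<T}e^{-g(t)}\Big).$$

*The term $g(T)$ can be dropped if $A_0=\emptyset$.*

The users in $A$ keep a reserve of order $g(t)$ and rarely pause. STEER wastes no capacity, so the other users pay mainly for the reserve that remains at time $T$. Substituting three profiles gives the next result.

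**Corollary 2.** *Under the assumptions of Theorem 3, with $\alpha^*$ regular, the following are achievable.*

| Profile $g(t)$ | Regret | Expected bits per user |
|---|---|---|
| $\max(2,t^\beta)$, $0<\beta\le\frac12$ | $O(T^\beta)$ for all $T$ | $O(T^{1-2\beta})$ in $(T,2T]$ |
| $\max(2,\ln t)$ | $O(\log T)$ for all $T$ | $O(T/\log^2T)$ in $(T,2T]$ |
| $\sqrt{4+\min(t,T-t)}$, $T$ known | $O(\log T)$ at time $T$ | $O(\log T)$ in total |

## V. Lower Bounds

In this section $\alpha^*$ may be any vertex of $\mathcal P$. Put $\bar R(T)=\max\{1,\max_{T\le t\le2T}R(t)\}$. Let $B(T)$ be the expected number of epochs in $(T,2T]$ in which some user sends a message. Messages may have any length.

**Theorem 4.** *Assume A2, A3 and $p_i<1$ for all $i$. In (a)–(c), the policy may know $T$, $p$ and the channel law.*

*(a) If $\alpha^*$ is critical and the users' consumption processes are independent, then every policy has*

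$$R(T)\ge\delta\min_i\mathbf E|N_i(T)-p_iT|.$$

*For memoryless consumption, this is of order $\sqrt T$.*

*(b) If consumption is memoryless and $A_0\ne\emptyset$, then every policy has*

$$\bar R(T)\ge\delta\sqrt{T/(B(T)+1)}.$$

*(c) Suppose, in addition to the hypotheses of (b), that some nonempty $U\subseteq A_0$ has $\mathbf P(\sigma_H(\mathbf 1_U)<|U|)>0$. Then every policy has $\bar R(T)\ge\delta\ln T$.*

*(d) Consider two memoryless instances whose rates $p,p'$ are below one and differ only for user $j$. Let their target vertices satisfy $\alpha_j^*=0<\alpha_j'$. Fix $a<1$. For large $T$, any policy with regret at most $T^a$ at time $T$ under $p'$ has $R(T)\ge\delta\ln T$ under $p$. This holds even if it knows $T$ and sees all buffers at all times.*

By (a), Theorem 2 is tight at a critical optimum whenever each $\mathbf E|N_i(T)-p_iT|$ has order $T^\gamma$. By (b), when $A_0\ne\emptyset$, no policy with a bounded number of reports per doubling can keep the regret at $o(\sqrt T)$. The same bound shows that the feedback in the first two rows of Corollary 2 is order optimal.

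The condition in (c) holds if a user in $A_0$ can be in outage, or if $|A_0|>c$. The regret in the second row is then order optimal too.

Part (d) shows that the regret in the third row cannot be improved in general. For an example, let $m=b=1$, and let two users share one channel state that is ON with probability $1/2$. Take $V_1(x)=x$ and $V_2(x)=\frac34(2x-x^2)$. The optimum is $(\frac12,0)$ for $p=(\frac34,\frac34)$ and $(\frac14,\frac14)$ for $p'=(\frac34,\frac14)$. Both optima are regular.

## VI. Conclusion

Under A1–A3, a constant number of bits per doubling of time suffices to learn the exactly optimal allocation. For memoryless consumption the regret is $O(\sqrt T)$, and at a regular optimum it can be reduced by more feedback or by knowledge of the horizon.

Our bounds are tight in $T$ under the conditions of Theorem 4. We have not optimized their constants, which can be large when a capacity constraint is almost tight. The lower bounds concern per-user pause counts, as does [1, Thm. 4], and not the total cost. Frame rates off the grid and efficient exact planning are not addressed.

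## References

[1] A. Bhimaraju, A. A. Zacharias and A. Chatterjee, "Multi-channel resource allocation for smooth streaming: Non-convexity and bandits," arXiv:2105.05243, 2021.

[2] A. Bhimaraju, A. Chatterjee and L. R. Varshney, "Dynamic resource allocation to minimize concave costs of shortfalls," arXiv:2312.00896, 2023.

[3] P.-C. Hsieh and I-H. Hou, "Heavy-traffic analysis of QoE optimality for on-demand video streams over fading channels," *IEEE/ACM Trans. Netw.*, 2018.

[4] S. Krishnasamy, R. Sen, R. Johari and S. Shakkottai, "Learning unknown service rates in queues: A multi-armed bandit approach," arXiv:1604.06377.

[5] L. Tassiulas and A. Ephremides, "Dynamic server allocation to parallel queues with randomly varying connectivity," *IEEE Trans. Inf. Theory*, 1993.

[6] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, 1956.

[7] M. J. Neely, "Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks," *IEEE J. Sel. Areas Commun.*, 2006.

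[8] L. Huang and M. J. Neely, "Delay reduction via Lagrange multipliers in stochastic network optimization," arXiv:0904.3795.

[9] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, 1982.

[10] N. Guo and V. Kostina, "Optimal causal rate-constrained sampling of the Wiener process," arXiv:1909.01317.

[11] S. Jasin and S. Kumar, "A re-solving heuristic with bounded revenue loss for network revenue management with customer choice," *Math. Oper. Res.*, 2012.

[12] S. Kerimov, I. Ashlagi and I. Gurvich, "Dynamic matching: Characterizing and achieving constant regret," *Manage. Sci.*, 2024.

[13] P. Bumpensanti and H. Wang, "A re-solving heuristic with uniformly bounded loss for network revenue management," *Manage. Sci.*, 2020.

[14] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, 1985.

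[15] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

## Appendix A: Proofs of Theorem 1 and Remark 1

**Theorem 1(a).** Let $x\in\mathcal P$ and $w\ge0$. Obtain $w'$ from $w$ by zeroing the coordinates where $x_i<0$. Then $w\cdot x^+=w'\cdot x\le\sigma(w')\le\sigma(w)$, so $x^+\in\mathcal P$. Also $2x-x^+\le x$, so $2x-x^+\in\mathcal P$. Hence a vertex must satisfy $x=x^+$.

The recession cone of $\mathcal P$ is $-\mathbb R_+^n$. Every point of $\mathcal P$ is therefore dominated by a convex combination of vertices. The objective in (2) is nonincreasing and concave, so a vertex is optimal.

Under any policy, (1) gives $0\le N(T)-\psi(T)\le\bar S(T)$. Also $w\cdot\bar S(T)\le\sum_{t\le T}\sigma_{H(t)}(w)$. By the ergodic theorem, almost surely every limit point of $p-\psi(T)/T$ is feasible in (2).

**Theorem 1(b).** Since $\sigma(\mathbf 1)\le c$, we have $\bar V\le V^*$. For $w\ge0$, let $n(u)=|\{i:w_i>u\}|$. Counting only channels at the top rate gives

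$$\sigma(w)\ge\int_0^\infty c\big(1-(1-\bar h)^{n(u)}\big)\,du\ge(1-\epsilon)\int_0^\infty\min(n(u),c)\,du\ge(1-\epsilon)\,w\cdot\alpha^\circ.$$

The middle step uses the concavity and monotonicity of $s\mapsto1-(1-\bar h)^s$. The last uses $0\le\alpha_i^\circ\le1$ and $\sum_i\alpha_i^\circ\le c$. Thus $(1-\epsilon)\alpha^\circ$ is feasible, and its cost is at most $\bar V+Gc\epsilon$. ∎

**Remark 1.** With rates in $\{0,1\}$, the elements of $\mathcal W$ are the normalized indicators $\mathbf 1_U$. Without fading, $U$ is tight exactly when $\sum_{i\in U}\alpha_i^*=c$. If user $k$ is partly served, every tight set contains $A\cup\{k\}$. Vectors in $L$ are then constant on that set, so $L\cap\mathbb R^A=\{0\}$. If instead $\sum_{i\in A}p_i=c$, then $\mathbf 1_A\in L\cap\mathbb R^A$.

For each critical pair $(I,A)$, fix a nonzero $y=\sum_U\mu_U\mathbf 1_U\in L\cap\mathbb R^A$, where $U$ ranges over the tight sets. With independent ON/OFF channels, this pair can occur only if

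$$c\sum_U\mu_U\Big(1-\prod_{i\in U}(1-h_i)\Big)=y\cdot p.$$

This polynomial equation in $h$ has nonzero linear part $c\,y\cdot h$, so its solutions form a null set. There are finitely many triples $(I,A,p)$. ∎

## Appendix B: Proofs of Lemmas 1 and 2

**Lemma 1.** Put $\xi=x-S(t)$ and $d=D(t-1)^+$. Then $\|\xi\|\le\nu$ and $\|D(t)^+\|\le\|d+\xi\|$. Let $Y(t)=(\|D(t)^+\|^2+\nu^2\ell)^{1/2}$. Concavity of the square root gives

$$Y(t)-Y(t-1)\le\frac{d\cdot\xi}{Y(t-1)}+\frac{\nu}{2\sqrt\ell}.$$

The first term is at most $\nu$ in absolute value. Its conditional mean is $(d\cdot x-\sigma(d))/Y(t-1)\le\operatorname{dist}(x,\mathcal C)$. By Doob's inequality, the centered partial sums of these terms have expected maximum at most $2\nu\sqrt\ell$. Summing and using $Y(0)=\nu\sqrt\ell$ proves the lemma. ∎

**Lemma 2.** The rule achieves $\bar w\cdot S=\sigma_H(\bar w)$. Hence the nonnegative sum $\sum_{w\in I}(\sigma_H(w)-w\cdot S)$ has mean $\bar w\cdot\alpha^*-\sigma(\bar w)\le0$. Every term therefore vanishes almost surely.

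For the second claim, let $d\ne0$ and put

$$x=\alpha^*+\frac{\Pi^{\mathsf T}d}{K\|d\|}.$$

For $w\in I$ we have $\Pi w=0$, so $w\cdot x=\sigma(w)$. For the other $w\in\mathcal W$, (4) gives $w\cdot x\le\sigma(w)$. Thus $x\in\mathcal C$. For $i\in A$ we have $x_i=p_i+d_i/(K\|d\|)\ge0$, because $K\ge Z$.

Put $y=\bar w+\varepsilon d$. For small $\varepsilon>0$, the rule maximizes $y\cdot S$ in each of the finitely many channel states. Since $y$ can be negative only on $A$,

$$\mathbf E[y\cdot S]=\sigma(y^+)\ge y^+\cdot x\ge y\cdot x.$$

Subtract $\mathbf E[\bar w\cdot S]=\bar w\cdot x$ and divide by $\varepsilon$. This gives $\mathbf E[d\cdot S]\ge d\cdot x=d\cdot p+\|d\|/K$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

Let $\pi_k$ be the probability that $\hat p\ne p$ in phase $k$. Call the plan *correct* if $\hat p=p$, the chosen basis is the one defining $\alpha^*$, $\hat I=I$, $\hat A=A$ and, in the regular case, $\hat K=K$.

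**Lemma 3.** *The plan of phase $k$ is incorrect with probability at most $\pi_k+C\exp(-\delta2^{k/3})$. Moreover, $\mathbf E\|\hat\alpha-\alpha^*\|\le C(\pi_k+2^{-k/2})$.*

*Proof.* Let $\Delta=\max_{w\in\mathcal W}|\hat\sigma(w)-\sigma(w)|$. Then $\mathbf E\Delta\le C2^{-k/2}$, and Hoeffding's inequality gives $\mathbf P(\Delta>2^{-k/3})\le C\exp(-\delta2^{k/3})$.

Suppose that $\hat p=p$ and $\Delta\le2^{-k/3}$. Each basis solution is a fixed linear function of the right-hand sides. All estimated solutions, slacks and clipped costs are therefore within $C\Delta$ of their true values. For large $k$ this error is below $\eta/3$. Also, for large $k$, each of the finitely many nonzero true slacks and cost differences exceeds $2\eta$ in absolute value.

Step 1 then keeps exactly the feasible bases, selects the first optimal one, and finds $I$ and $A$. Each estimated slack plus $\eta$ lies between the true slack and the true slack plus $2\eta$. So $K$ passes the estimated version of (4). If $K>Z$, then $K-1$ violates (4) strictly, and it also fails the estimated test for large $k$. Thus the plan is correct.

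When the plan is correct, $\|\hat\alpha-\alpha^*\|\le C\Delta$. Otherwise this distance is at most $\sqrt n$. Small values of $k$ are absorbed in $C$. ∎

**Lemma 4.** *Phase $k$ contains at most $Cr_k$ probing epochs in expectation.*

*(a) In scheduled mode, $\pi_k\to0$. If $\omega(\ell)=O(\ell^\gamma)$ with $\gamma\in[1/2,1)$, then $2^k\pi_k\le C2^{k\gamma}$.*

*(b) In tracking mode with memoryless consumption, $\pi_k\le Ce^{-k}$.*

*Proof.* The time needed for the probes is a sum of $nr_k$ independent geometric variables with means $1/q_i$. This gives the first claim. By a Chernoff bound, the probes of phase $k$ are unfinished with probability at most $C\exp(-\delta2^k)$. The recording epochs depend only on the channels, so they are independent of consumption.

(a) Fix user $i$. Let $Q_k$ be the sum of $F_i(t)-p_i$ over its recording epochs in phase $k$. Put $\chi_t=\mathbf 1\{\sum_jh_{ij}(t)\ge b\}$. Over the user's probe, $Q_k$ is the sum of

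$$\chi_t(F_i(t)-p_i)=q_i(F_i(t)-p_i)+(\chi_t-q_i)(F_i(t)-p_i).$$

The probe lasts at most $\ell=\lceil2r_k/q_i\rceil$ epochs, except with probability $e^{-r_k/4}$. Its start is a stopping time of the channel process.

By stationarity, the maximum absolute partial sum of the first term over $\ell$ epochs has $L^2$ norm at most $\omega(\ell)$. Given $F_i$, the second term is a martingale difference, so Doob's inequality gives the bound $2\sqrt\ell$. We always have $|Q_k|\le r_k$, and $\omega$ is nondecreasing and subadditive. Therefore

$$(\mathbf EQ_k^2)^{1/2}\le C\big(\omega(r_k)+\sqrt{r_k}\big).$$

If the probes of phase $k-1$ finished, a wrong report requires $|\sum_{j<k}Q_j|\ge r_{k-1}/(2Z)$. The inequalities of Chebyshev and Minkowski yield

$$2^k\pi_k\le C\Big(\sum_{j<k}\big(\omega(r_j)+\sqrt{r_j}\big)\Big)^2+C.$$

The ergodic theorem and bounded convergence give $\omega(\ell)=o(\ell)$. The right side is then $o(2^k)$. It is $O(2^{k\gamma})$ under the power-law assumption.

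(b) Except with probability $Ck\exp(-\delta2^{k/2})$, the probes of phases $\lceil k/2\rceil,\dots,k-1$ all finish. Each user then has at least $4Z^2\lfloor k/2\rfloor$ independent records. By Hoeffding's inequality, its report is wrong with probability at most $2e^{-2\lfloor k/2\rfloor}$. ∎

**Proof of Theorem 2.** By (1) and $\alpha_i^*\le p_i$,

$$\rho_i(T)\le1+\omega(T)+\mathbf E\max_{t\le T}\big(\alpha_i^*t-\bar S_i(t)\big).\tag{7}$$

The contribution of phase $k$ to the maximum is at most the sum of three quantities. They are the number of probing epochs, $2^k\|\hat\alpha-\alpha^*\|$, and the largest value of $\|D^+\|$ in that phase.

Apply Lemma 1 conditionally on the history when Step 3 begins, using $\operatorname{dist}(\hat\alpha,\mathcal C)\le\|\hat\alpha-\alpha^*\|$. Together with Lemma 3, this gives

$$R(T)\le1+\omega(T)+C\sum_{k\le\log_2T}\big(2^{k/2}+2^k\pi_k\big).\tag{8}$$

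Both claims now follow from Lemma 4(a). ∎

**Proof of Corollary 1.** Use (7) with $\alpha^\circ$ in place of $\alpha^*$. Charge $2^k$ to each phase with $\hat p\ne p$. In the other phases $\hat\alpha=\alpha^\circ$, and Theorem 1(b) gives $\operatorname{dist}(\alpha^\circ,\mathcal C)\le\epsilon\|\alpha^\circ\|\le\epsilon\sqrt c$. Apply Lemma 1 to the serving epochs up to time $T$, whose total number is at most $T$. This adds $\epsilon\sqrt c\,T$ to (8). ∎

## Appendix D: Proof of Theorem 3

A profile satisfies $|g(t+1)-g(t)|\le\min(1/4,1/g(t))$. It also satisfies $g(t)\le g(T)+\sqrt{T-t}$ for $t\le T$.

### A. Accuracy and number of signs

Fix a user and drop its index. Put $z(t)=X(t)-\hat X(t)$ and $z^-(t)=X(t)-\hat X^-(t)$. Rule (5) keeps $\hat X\ge0$. There are two cases.

- If $X(t-1)+S(t)\ge1$, then $|z^-(t)|\le|z(t-1)+\hat p-F(t)|$. This is because $X(t)\ge0$ and taking positive parts is nonexpansive.
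- Otherwise $X(t)=X(t-1)+S(t)<1$ and $0\le\hat X^-(t)\le\hat X(t-1)+S(t)$. Hence $z(t-1)\le z^-(t)<1$.

In both cases $|z^-(t)|\le|z(t-1)|+1$. Suppose $|z(t-1)|\le g(t-1)$. If a sign is sent, then $|z(t)|=|z^-(t)|-g(t)\le5/4$. If not, then $|z(t)|<g(t)$. By induction,

$$|X_i(t)-\hat X_i(t)|\le g(t)\qquad\text{for all }i,t.\tag{9}$$

The two cases also give

$$\mathbf E\,z^-(t)^2\le\mathbf E\,z(t-1)^2+1+2g(t-1)\,\mathbf P(\hat p\ne p).$$

Sending a sign reduces the squared error by at least $g(t)^2$. By (9), $z(t-1)^2/g(t)^2\le z(t-1)^2/g(t-1)^2+g(t)^{-2}$. Dividing by $g(t)^2$ therefore yields

$$\mathbf P(\text{sign at }t)\le\frac{\mathbf Ez(t-1)^2}{g(t-1)^2}-\frac{\mathbf Ez(t)^2}{g(t)^2}+\frac2{g(t)^2}+2\mathbf P(\hat p\ne p).$$

Sum over the interval. The first two terms telescope to at most 1, and $\sum_k2^k\pi_k<\infty$ by Lemma 4(b). This proves (a).

### B. Critical optimum

A correct plan uses DEFICIT. Charge $2^k$ to each incorrect phase. These charges have bounded expected total by Lemmas 3 and 4(b). The proof of (8) then gives (b), since $\omega(T)=O(\sqrt T)$.

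### C. Regular optimum: fully served users

Call an epoch *exceptional* if it is a probing epoch or its plan is incorrect. This is determined before the epoch begins. By Lemmas 3 and 4(b), the number $M(T)$ of such epochs up to $T$ satisfies $\mathbf EM(T)\le C\ln T$.

Put $\Gamma=32\nu^2K$ and $\lambda=1/(16\nu^2K)$. In this appendix define

$$D(t)=\big(\Gamma g(t)-X_i(t)\big)_{i\in A},\qquad Y(t)=\|D(t)\|-\Gamma g(t),\qquad \phi(y)=\lambda^{-1}\ln(1+e^{\lambda y}).$$

We use the following properties of $\phi$:

$$\phi(y)\ge y^+,\qquad 0<\phi'(y)\le\min(1,e^{\lambda y}),\qquad \phi''\le\lambda\phi',\qquad \phi'(y+u)\le e^{\lambda|u|}\phi'(y).$$

Let $u=Y(t+1)-Y(t)$. We always have $|u|\le\nu+\nu\Gamma|g(t+1)-g(t)|\le C$. Hence

$$|\phi(Y(t+1))-\phi(Y(t))|\le C\phi'(Y(t)).\tag{10}$$

Write $\mathbf E_t$ for expectation given the history through epoch $t$. We claim that

$$\mathbf E_t\phi(Y(t+1))-\phi(Y(t))+\frac{\phi'(Y(t))}{4K}\le C\Big(\mathbf 1\{t+1\text{ is exceptional}\}+e^{-g(t)}\Big).\tag{11}$$

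If the epoch is exceptional, or if $g(t)<4\nu\Gamma K$, this follows from (10) and $\phi'\le1$. If $\|D(t)\|<\Gamma g(t)/2$, it follows from (10) and $\phi'(Y(t))\le e^{-\lambda\Gamma g(t)/2}=e^{-g(t)}$.

In the remaining case, write $D=D(t)$, $g=g(t)$ and $\xi=(F_i(t+1)-S_i(t+1))_{i\in A}$. By (9), the vector $d$ in (6) satisfies $\|d-D\|\le\nu g$. Lemma 2 gives

$$\mathbf E_t[D\cdot\xi]\le-\|d\|/K+\nu^2g\le-\|D\|/K+2\nu^2g.$$

Since $\|D+\xi\|\le\|D\|+(2D\cdot\xi+\nu^2)/(2\|D\|)$ and $\|D\|\ge\Gamma g/2$,

$$\mathbf E_t\|D+\xi\|-\|D\|\le-\frac1K+\frac{3\nu^2g}{\|D\|}\le-\frac3{4K}.$$

If user $i$ pauses, then before the profile is updated its coordinate is $D_i+\xi_i-1=\Gamma g-X_i(t)-S_i(t+1)$. This is positive, so pauses only reduce the norm relative to $D+\xi$. Updating the profile changes $Y$ by at most $\nu\Gamma/g\le1/(4K)$. Thus $\mathbf E_tu\le-1/(2K)$ and $|u|\le2\nu$. By Taylor's theorem,

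$$\mathbf E_t\phi(Y(t)+u)-\phi(Y(t))\le\phi'(Y(t))\big(\mathbf E_tu+4\lambda\nu^2\big)\le-\frac{\phi'(Y(t))}{4K}.$$

This proves (11).

Put $\Lambda=\ln T+\sum_{t<T}e^{-g(t)}$. Summing (11) and using $\phi(Y(0))\le C$ gives

$$\sum_{t<T}\mathbf E\phi'(Y(t))\le C\Lambda.$$

A pause of user $i\in A$ in epoch $t+1$ requires $X_i(t)<1$. Then $Y(t)>-1$, so $\phi'(Y(t))\ge\phi'(-1)>0$. Also, by (10), the variable $\Phi=\max_{t\le T}\phi(Y(t))$ is at most $C+C\sum_{t<T}\phi'(Y(t))$. For $i\in A$ and $t\le T$ we conclude that

$$\mathbf E\psi_i(T)\le C\Lambda,\qquad X_i(t)\le2\Gamma g(t)+\Phi,\qquad \mathbf E\Phi\le C\Lambda.\tag{12}$$

### D. Regular optimum: the other users

Define the unused capacity in direction $w$ by

$$W_w(t)=\sum_{s\le t}\big(\sigma_{H(s)}(w)-w\cdot S(s)\big)\ge0.\tag{13}$$

For $w\in I$, Lemma 2 gives $W_w(t)\le cM(t)$.

Fix $j\notin A$. Decompose the $j$th unit vector as $e_j=y+a$, with $y=\sum_{w\in I}\mu_ww$ and $a\in\mathbb R^A$. Put

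$$\zeta(t)=y\cdot F(t)-\sum_{w\in I}\mu_w\sigma_{H(t)}(w).$$

These variables are bounded and i.i.d. Their mean is $\kappa=y\cdot(p-\alpha^*)=p_j-\alpha_j^*>0$. By (1),

$$N_j(t)-\bar S_j(t)=\sum_{s\le t}\zeta(s)+\sum_{w\in I}\mu_wW_w(t)+a\cdot\big(\psi(t)-X(t)\big).$$

Take the maximum over $t\le T$. Using (1), (12) and $g(t)\le g(T)+\sqrt{T-t}$, we get

$$\mathbf E\psi_j(T)\le\kappa T+C\big(g(T)+\Lambda\big)+\mathbf E\max_{0\le\ell\le T}\Big(C\sqrt\ell-\sum_{s=T-\ell+1}^T\zeta(s)\Big).$$

For large $\ell$ we have $C\sqrt\ell\le\kappa\ell/2$. By Hoeffding's inequality, the expression in the maximum is then positive with probability at most $e^{-\delta\ell}$. It is always at most $C\ell$. The last expectation is therefore bounded uniformly in $T$, which proves the bound in (c).

Finally, if $A_0=\emptyset$, then $y$ vanishes on $A$. Hence $a=0$, and the term $g(T)$ does not appear. ∎

## Appendix E: Proof of Theorem 4

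For any policy and any $w\in I$, (1) and (13) give

$$w\cdot\rho(t)=\mathbf E[w\cdot X(t)]+\mathbf EW_w(t)\ge0.\tag{14}$$

For $i\in A$ we have $\rho_i(t)=\mathbf E\psi_i(t)\ge0$. Thus $R(t)\ge0$. The left side of (14) is at most $\sqrt nR(t)$. So for $w\in I$ and $i\in A_0$,

$$\mathbf EW_w(t)+\mathbf EX_i(t)+\mathbf E|\bar S_i(t)-N_i(t)|\le C_1R(t),\tag{15}$$

where $C_1$ is a fixed constant.

**(a)** Take a nonzero $y=\sum_{w\in I}\mu_ww\in\mathbb R^A$. Its support lies in $A_0$. We have

$$y\cdot N(T)-\sum_{t\le T}\sum_{w\in I}\mu_w\sigma_{H(t)}(w)=y\cdot\big(N(T)-\bar S(T)\big)-\sum_{w\in I}\mu_wW_w(T).$$

By (15), the right side has expected absolute value at most $CR(T)$. The left side has mean $T\,y\cdot(p-\alpha^*)=0$. Choose $i$ with $y_i\ne0$. By independence, the conditional mean of the left side given the process $F_i$ is $y_i(N_i(T)-p_iT)$. Jensen's inequality proves (a).

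**(b)** Fix $i\in A_0$ and write $\bar R=\bar R(T)$. Consider a block $(s,s+\ell]\subseteq(T,2T]$. Let $\tilde S$ be the value that $\bar S_i(s+\ell)$ would take if no message arrived during the block. It is a function of the history through $s$, the channels and the BS's randomness.

Hence $\tilde S-N_i(s)$ is independent of $N_i(s+\ell)-N_i(s)$. The latter is binomial, and each of its atoms has mass at most $C/\sqrt\ell$. Taking $\ell=\lceil C\bar R^2\rceil$ with $C$ large gives

$$\mathbf P\big(|\tilde S-N_i(s+\ell)|\le4C_1\bar R\big)\le1/4.$$

By (15) and Markov's inequality, $|\bar S_i(s+\ell)-N_i(s+\ell)|>4C_1\bar R$ with probability at most $1/4$. On a silent block, $\tilde S=\bar S_i(s+\ell)$. So the block is silent with probability at most $1/2$. Summing over disjoint blocks gives $B(T)\ge\frac12\lfloor T/\ell\rfloor$, which proves (b).

**(c)** There are $\varepsilon>0$ and $q\in(0,1)$ with the following property. In each epoch, independently of the past and with probability at least $q$, all users in $U$ request a frame while at most $|U|-\varepsilon$ frames can be delivered to them.

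By (15), at any time in $[T,2T]$ their total buffer is at most $2nC_1\bar R$ with probability at least $1/2$. A run of $\ell=\lfloor2nC_1\bar R/\varepsilon\rfloor+1$ such epochs then forces a pause. Summing over disjoint blocks gives

$$n\bar R\ge\tfrac12\lfloor T/\ell\rfloor\,q^\ell.$$

Since $\ell\le C\bar R$, this implies $\bar R\ge\delta\ln T$.

**(d)** Let $y=(N(T)-\psi(T))/T=(\bar S(T)-X(T))/T$, which is observable. Write $\mathbf P$ and $\mathbf P'$ for the laws of the observable history in the two instances.

Under $p$, we have $j\notin A$. Since $L+\mathbb R^A=\mathbb R^n$, some $w\in I$ has $w_j>0$. By (14),

$$T\,\mathbf Ey_j=-\rho_j(T)\le CR(T).$$

The variable $F_j(t)$ affects the observations only when $X_j(t-1)+S_j(t)\ge1$. The expected number of such epochs is $T\,\mathbf Ey_j/p_j$. The chain rule for relative entropy therefore gives $\mathrm{KL}(\mathbf P\,\|\,\mathbf P')\le CR(T)$.

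Under $p'$, consider the constraints that are tight at $\alpha'$. For a tight $w$, the quantity $T^{-1}\sum_{t\le T}\sigma_{H(t)}(w)-w\cdot y$ is nonnegative. By (14), its mean is at most $CT^{a-1}$. The same holds for $N_i(T)/T-y_i$ when $\alpha_i'=p_i'$.

The empirical averages in these expressions have standard deviation $O(T^{-1/2})$. The tight constraints span $\mathbb R^n$. It follows that $\mathbf E'\|y-\alpha'\|\le CT^{-a'}$, where $a'=\min(1-a,1/2)$.

The Bretagnolle–Huber inequality [15, Thm. 14.2] states that every event $E$ satisfies $\mathbf P(E)+\mathbf P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbf P\|\mathbf P')}$. Take $E=\{y_j>\alpha_j'/2\}$ and bound both probabilities by Markov's inequality. This yields

$$CR(T)/T+CT^{-a'}\ge\tfrac12e^{-CR(T)}.$$

For large $T$, this forces $R(T)\ge\delta\ln T$. ∎
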